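# The MAPS Algorithm Revisited: A two-inequality proof of asymptotic conditional validity

Claude

*Autonomous unpublished manuscript*

## Abstract

A central problem in supervised learning is to attach conditionally valid prediction intervals to a trained model. Salnikov, Leonte and Michalewicz proposed the bootstrap-based MAPS algorithm for this task. Their main theorem asserts uniform asymptotic conditional coverage and a rate of bootstrap consistency. We reduce the coverage argument to two finite-sample inequalities, each proved in a few lines. The argument needs no convergence of quantiles and no central limit theorem, and it allows finitely many bootstrap draws. It also reveals that the theorem, read literally, is false, and we give counterexamples to both of its assertions. We therefore prove it in two corrected forms. Under the printed hypotheses, coverage converges uniformly outside a set of vanishing probability. Under uniform and quantitative versions of those hypotheses, both printed conclusions hold verbatim.

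## 1 Introduction

Prediction intervals are most useful when their coverage holds for the individual being predicted, and this is hard to achieve with high-dimensional predictors. The Model-Agnostic Prediction Sets (MAPS) algorithm of Salnikov, Leonte and Michalewicz (2024), henceforth SLM, conditions on the scalar output of a trained model and bootstraps the resulting one-dimensional regression. In this work, we give a short, self-contained proof of its validity (Theorem 1 of SLM) and make the corrections that the statement requires.

### 1.1 Notation

Let $Y\in\mathbb R$ be a response and $\boldsymbol X\in\mathcal X\subseteq\mathbb R^d$ a predictor. As in SLM, $Y$ has a continuous distribution given each value of $\boldsymbol X$. The trained model $\hat f:\mathcal X\to\mathbb R$ is fixed. We write $T=\hat f(\boldsymbol X)$ for its prediction, $\mu$ for the law of $T$, and $\mathcal T=\hat f(\mathcal X)$ for its range.

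The calibration set consists of $n$ independent copies of $(\boldsymbol X,Y)$ and generates the $\sigma$-field $\mathcal D$. Probability and expectation given $\mathcal D$ are $\mathbf{Pr}^*$ and $\mathbb E^*$. The symbols $o_{\mathbf{Pr}}$ and $O_{\mathbf{Pr}}$ refer to the joint law of the data and the bootstrap, as $n\to\infty$. The norm $\|\cdot\|_2$ is that of $L_2(\mathbb R)$. Estimators are jointly measurable in their arguments, and suprema are assumed measurable.

### 1.2 Motivation

A MAPS interval is defined by two bootstrap quantiles, and SLM begin by arguing that the estimated quantile function converges uniformly on $(0,1)$. This fails even for $\mathcal N(0,1+1/n)$ as an estimate of $\mathcal N(0,1)$. Fortunately, it is not needed.

Whether a response is covered depends only on the *rank* of its residual among the bootstrap draws. This rank is nearly uniform when the bootstrap distribution function is uniformly close to the true one. Because distribution functions are monotone, uniform closeness follows from $L_2$ closeness by averaging over a short window. Shifting the window slightly also absorbs the error caused by refitting the model. These observations make up the whole proof of coverage.

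### 1.3 Related work

We know of no proof of this theorem other than the argument of SLM, who build on the model-free bootstrap of Politis (2015) and Wang and Politis (2021). Table 1 compares their argument with ours.

Our ingredients have clear precedents.

- The probability integral transform is central to Politis (2015) and Chernozhukov et al. (2021), and SLM use it too.
- Steinberger and Leeb (2023) bound the conditional coverage error of leave-one-out intervals by a Kolmogorov distance.
- Hall (1986) and Paul and Kuchibhotla (2026, Theorem 1 and Proposition 1) study the rank among finitely many bootstrap draws, and Kojevnikov (2026, Theorem 3.1) gives a finite-sample bound on conditional bootstrap coverage. Lemma 2 is a variant of these results.
- Comparing distribution functions after a small horizontal shift, and bounding the result by an integrated distance, is the idea of the Lévy gauge of Amann et al. (2023). Lemma 1 uses it.
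- Coverage outside a set of vanishing probability is the notion of asymptotic conditional coverage in Lei et al. (2018).

Our proofs invoke none of these results, and no lemma of SLM.

**Table 1.** Comparison of the two arguments.

| Argument | Egorov's theorem | Quantile convergence | Central limit theorem | Finite-sample bound | Finitely many draws |
|---|---|---|---|---|---|
| Ours | not used | not used | not used | ✓ | ✓ |
| SLM | used | used | used | ✗ | ✗ |

### 1.4 Contributions

Our main contribution is the reduction of the theorem to Lemmas 1 and 2, whose proofs use only the Cauchy–Schwarz and Markov inequalities.

**Validity:** Theorem 1 keeps the hypotheses of SLM and removes a set of vanishing probability from their supremum. Theorem 2 keeps both of their conclusions and states hypotheses that deliver them. Our coverage bounds are two-sided.

**Counterexamples:** We do not prove the printed conclusions from the printed hypotheses alone, because that implication is false (Proposition 1). Uniform coverage fails even with the kernel estimator that SLM recommend. None of our three uniformity conditions can be dropped.

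### 1.5 Paper outline

Sections 2 and 3 recall the model and the algorithm. Section 4 states the two inequalities and the theorems, and Section 5 presents the counterexamples. Appendices A and B contain the proofs.

## 2 The lifted predictive model

The lifted predictive model (LPM) is

$$Y=\psi(T)+u,\qquad \psi(t)=\mathbb E[Y\mid T=t].\tag{1}$$

Let $F_t$ be the distribution function of $u$ given $T=t$. It is a mixture of continuous distribution functions, so it is continuous, and hence uniformly continuous. That is, for each $t$,

$$\omega_t(r):=\sup_s\{F_t(s+r)-F_t(s)\}\longrightarrow0\quad\text{as } r\downarrow0 .$$

Conditioning on the out-of-sample prediction $\hat f(\boldsymbol X_o)=t$ means that $Y_o=\psi(t)+u_o$, where $u_o\sim F_t$ is independent of the calibration set and the bootstrap. We denote this law by $\mathbf{Pr}_t$. For an estimator $\widehat\psi$ with error $\delta:=\widehat\psi-\psi$, the lifted residual is $\hat u_o:=Y_o-\widehat\psi(t)=u_o-\delta(t)$.

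Coverage may be computed given the whole calibration set, given only the calibration predictions (as in the proof of SLM), or unconditionally. We treat all of these at once by fixing any $\sigma$-field $\mathcal F\subseteq\mathcal D$, together with a regular conditional distribution given $\mathcal F$. The distribution function of the lifted residual is then

$$G_t(s):=\mathbf{Pr}_t(\hat u_o\le s\mid\mathcal F)=\mathbb E[F_t(s+\delta(t))\mid\mathcal F].\tag{2}$$

By (2), $G_t(s+r)-G_t(s)\le\omega_t(r)$ for all $s$. In particular, $G_t$ is continuous.

## 3 The MAPS algorithm

MAPS computes $\widehat\psi$ and a distribution function $\widehat G_t$ that estimates $G_t$. It then repeats the following steps independently $B$ times.

1. Draw $U^*\sim\widehat G_t$ and $u_i^*\sim\widehat G_{T_i}$, $i=1,\dots,n$, independently.
2. Refit on the pairs $(T_i,\ \widehat\psi(T_i)+u_i^*)$ to obtain $\widehat\psi^*$, and set $\delta^*:=\widehat\psi^*-\widehat\psi$.
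3. Record the bootstrap residual $\hat u_o^*:=U^*-\delta^*(t)$.

Let $H_t(s):=\mathbf{Pr}^*(\hat u_o^*\le s)$. In the notation of SLM, $F_t$, $G_t$, $\widehat G_t$ and $H_t$ are $P_{u|\hat f}$, $P_{\hat u|\hat f}$, $\widehat P_{\hat u|\hat f}$ and $P^*_{\hat u|\hat f}$, respectively.

Let $H_{t,B}$ be the empirical distribution function of the $B$ draws, with quantiles $\widehat q(v):=\inf\{s:H_{t,B}(s)\ge v\}$. For $\alpha\in(0,1)$ and a constant $p\in[0,\alpha]$, the MAPS interval is

$$\widehat C(t):=\big[\widehat\psi(t)+\widehat q(p),\ \widehat\psi(t)+\widehat q(p+1-\alpha)\big].\tag{3}$$

The theorem of SLM concerns the symmetric choice $p=\alpha/2$. When $\mathcal F=\mathcal D$, we also allow $p$ to depend on $t$, the data and the draws, which covers their shape-adjusted interval. The coverage error is

$$\gamma(t):=\mathbf{Pr}_t\big(Y_o\notin\widehat C(t)\mid\mathcal F\big)-\alpha .$$

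In asymptotic statements, $B\to\infty$ with $n$, at any speed.

## 4 Asymptotic properties of MAPS

We begin with the hypotheses of SLM.

**Definition 1.** The fit is *asymptotically linear* if, for some $a_n\to\infty$ and each $t\in\mathcal T$,

$$\delta(t)=\frac1n\sum_{i=1}^n\ell_i(t)+o_{\mathbf{Pr}}(a_n^{-1/2}),\tag{C1}$$

where the $\ell_i(t)$ are independent and centred, and $n^{-2}\sum_i\mathbb E\,\ell_i(t)^2=O(1/a_n)$.

**Assumption 1.** The estimators satisfy

$$e_t:=\|\widehat G_t-G_t\|_2=o_{\mathbf{Pr}}(1)\quad\text{for each }t\in\mathcal T,\tag{A1}$$

$$\int\delta^*(t)^2\,d\mu(t)=o_{\mathbf{Pr}}(1).\tag{A2}$$

Theorem 1 of SLM asserts that (A1) and (A2) imply

$$\sup_{t\in\mathcal T}\gamma(t)=o_{\mathbf{Pr}}(1).\tag{4}$$

It further asserts that if (C1) holds and $b_n\downarrow0$ is the rate in (A1), then for each $t$

$$\|H_t-F_t\|_\infty=o_{\mathbf{Pr}}(\rho_n),\qquad \rho_n:=\max\{a_n^{-1/2},\,b_n\}.\tag{5}$$

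Our analysis goes through the distance $\kappa_t:=\|H_t-G_t\|_\infty$. The next two lemmas hold for all $n$, $B$ and $t$, and require none of the hypotheses above.

**Lemma 1 (Window inequality).** *For every $r>0$,*

$$\kappa_t\le\omega_t(2r)+e_t/\sqrt r+\mathbf{Pr}^*(|\delta^*(t)|>r).\tag{6}$$

**Lemma 2 (Rank inequality).** *The coverage error satisfies*

$$\gamma(t)^2\le8\,\mathbb E[\kappa_t\mid\mathcal F]+4/\sqrt B.\tag{7}$$

The three terms in (6) are controlled by continuity, (A1) and (A2), respectively. Integrating over $t$ gives our first theorem.

**Theorem 1 (Printed hypotheses).** *Assume (A1) and (A2). Then $\mathbb E\int\gamma^2\,d\mu\to0$, and there are random sets $S_n\subseteq\mathcal T$ such that*

$$\mu(S_n)=1-o_{\mathbf{Pr}}(1)\qquad\text{and}\qquad\sup_{t\in S_n}|\gamma(t)|=o_{\mathbf{Pr}}(1).\tag{8}$$

*Further, if (C1) holds, then $\mathbb E\int\|H_t-F_t\|_\infty\,d\mu(t)\to0$.*

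The coverage statement does not require $\hat f$ to be accurate or $\widehat\psi$ to be consistent. To remove the exceptional set, the three terms in (6) must be small uniformly. SLM need such uniformity when they move an $o_{\mathbf{Pr}}(1)$ term outside a supremum in Step III of their proof.

**Assumption 2.** On a set $S\subseteq\mathcal T$,

$$\sup_{t\in S}e_t=o_{\mathbf{Pr}}(1),\qquad\sup_{t\in S}|\delta^*(t)|=o_{\mathbf{Pr}}(1),\qquad\lim_{r\downarrow0}\,\sup_{t\in S}\omega_t(r)=0.\tag{U}$$

For a single point $S=\{t\}$, this asks only for (A1) and $\delta^*(t)=o_{\mathbf{Pr}}(1)$.

A rate such as (5) also requires quantitative control of the refit, about which (C1) says nothing. In their Step IV, SLM transfer the consequences of (C1) to the refit without justification. We state what is needed as a hypothesis.

**Assumption 3.** At the point $t$,

$$\mathbb E[\delta(t)^2\mid\mathcal F]+\mathbb E^*[\delta^*(t)^2]=O_{\mathbf{Pr}}(\rho_n^2),\tag{C2}$$

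$$\mathbb E[\delta(t)\mid\mathcal F]+\mathbb E^*[\delta^*(t)]=o_{\mathbf{Pr}}(\rho_n).\tag{C3}$$

Both conditions hold if (C1) is valid for the fit given $\mathcal F$ and for the refit given $\mathcal D$, with the remainders measured in conditional root mean square.

**Theorem 2 (Printed conclusions).**

*(a) If (U) holds on $S$, then $\sup_{t\in S}|\gamma(t)|=o_{\mathbf{Pr}}(1)$. In particular, $S=\mathcal T$ gives (4). If (C1) also holds, then $\|H_t-F_t\|_\infty=o_{\mathbf{Pr}}(1)$ for each $t\in S$.*

*(b) If $e_t=O_{\mathbf{Pr}}(b_n)$, (C2) holds and $F_t$ has a bounded density, then*

$$\|H_t-F_t\|_\infty=O_{\mathbf{Pr}}\big(\max\{a_n^{-1/2},\,b_n^{2/3}\}\big).\tag{9}$$

*(c) If $\|\widehat G_t-G_t\|_\infty=o_{\mathbf{Pr}}(b_n)$, (C2) and (C3) hold and $F_t$ has a uniformly continuous density, then (5) holds.*

Parts (b) and (c) correspond to two meanings of "the rate in (A1)". The printed rate is correct when $b_n$ is a little-$o$ rate in the supremum norm. When $b_n$ is an $L_2$ rate, the exponent $2/3$ is unavoidable. See Appendix A for the proofs.

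**Remark 1.** SLM do not specify the measure in the norm of (A1), and they mention the supremum norm as an alternative. The proof of Lemma 1 also gives (6) with $\|\widehat G_t-G_t\|_\infty$ in place of $e_t/\sqrt r$. Theorems 1 and 2(a) therefore hold for that norm as well.

## 5 Counterexamples

In each example, $X\sim\mathrm{Unif}(0,1)$, $\hat f(x)=x$, $\mathcal T=(0,1)$, $\psi\equiv0$ and $p=\alpha/2$. The variable $Z\sim\mathcal N(0,1)$ is independent of $X$ and has distribution function $\Phi$ and density $\phi$. We write $\overline Y$ for the mean calibration response and set $h=n^{-1/4}$. The choice of $\mathcal F$ is arbitrary.

**Example 1 (Kernel estimator).** Let $Y=X^{-1/4}Z$ and $\widehat\psi\equiv\overline Y$. Use the kernel estimator of SLM with a box kernel, normalised to total mass one:

$$\widehat G_t(s)=\sum_{j=1}^nw_j(t)\,\Phi\Big(\frac{s-Y_j+\overline Y}{h}\Big),\qquad w_j(t)=\frac{\mathbb I(|X_j-t|\le h)}{N(t)}.$$

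Here $N(t)$ counts the $X_j$ within $h$ of $t$, and $w_j(t)=1/n$ if there are none.

**Example 2 (A local error).** Let $Y=Z$ and $\widehat\psi\equiv\overline Y$, and let $\widehat G_t$ be the distribution function of $Z\,\mathbb I(|Z|>h)$.

**Example 3 (An unstable refit).** In Example 2, change the fitting rule to

$$\widehat\psi(t)=\overline Y+(1-n|t-\tfrac12|)_+\,\mathbb I(\text{two responses are equal}).$$

**Example 4 (Vanishing noise).** Let $Y=XZ$ and $\widehat\psi\equiv0$, and let $\widehat G_t$ be the distribution function of $\mathcal N(1/n,\,t^2)$.

**Proposition 1.** *All four examples satisfy (A1), (A2) and (C1) with $a_n=n$.*

*(i) Conclusion (4) fails in Examples 1, 3 and 4. On $S=\mathcal T$, these violate only the first, second and third condition in (U), respectively.*

*(ii) Conclusion (5) fails in Example 2, where $e_t$ has exact order $b_n=n^{-3/8}$ and $\|H_t-F_t\|_\infty$ has exact order $b_n^{2/3}$.*

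*(iii) In Example 3, neither $\gamma(t)$ nor $\|H_t-F_t\|_\infty$ tends to zero at $t=1/2$.*

Thus, the exceptional set in Theorem 1 cannot be removed, the exponent in (9) cannot be improved, and any statement at a fixed point needs control of the refit beyond (A2) and (C1). See Appendix B for the proof.

## Conclusion

The validity of MAPS rests on two facts. A window average turns $L_2$ accuracy into uniform accuracy, and uniform accuracy makes the bootstrap rank nearly uniform. Integrating the resulting bound gives the guarantee available under the original hypotheses. Maximising it gives the original uniform conclusion when the hypotheses are uniform too. The rate of bootstrap consistency needs only one further first-order expansion.

## Appendix A Proofs of the main results

### A.1 Proof of Lemma 1

*Proof.* Let $\pi=\mathbf{Pr}^*(|\delta^*(t)|>r)$. If $\hat u_o^*\le s$ and $|\delta^*(t)|\le r$, then $U^*\le s+r$. Hence

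$$H_t(s)-\pi\le\widehat G_t(s+r)\overset{(i)}{\le}\frac1r\int_{s+r}^{s+2r}\widehat G_t(v)\,dv\overset{(ii)}{\le}G_t(s+2r)+\frac{e_t}{\sqrt r}\overset{(iii)}{\le}G_t(s)+\omega_t(2r)+\frac{e_t}{\sqrt r}.$$

Here $(i)$ is monotonicity of $\widehat G_t$, $(ii)$ is the Cauchy–Schwarz inequality with monotonicity of $G_t$, and $(iii)$ follows from (2). The window $[s-2r,\,s-r]$ gives, in the same way,

$$H_t(s)+\pi\ge\widehat G_t(s-r)\ge G_t(s)-\omega_t(2r)-e_t/\sqrt r.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Define the bootstrap rank $R:=H_{t,B}(\hat u_o)$ and the ideal rank $V:=G_t(\hat u_o)$. We work under $\mathbf{Pr}_t$.

**Step I:** Show that $V$ is uniform and that $R$ is close to $V$.

*Proof.* Given $\mathcal F$, the residual $\hat u_o$ has the continuous distribution function $G_t$, so $V$ is uniform on $(0,1)$. It remains uniform when we also condition on $p$. Indeed, either $p$ is constant, or $\mathcal F=\mathcal D$ and $V=F_t(u_o)$ is independent of the data and the draws.

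Given $\mathcal D$ and $\hat u_o$, the rank $R$ is a binomial proportion with mean $H_t(\hat u_o)$ and variance at most $1/(4B)$. Since $|H_t(\hat u_o)-V|\le\kappa_t$, we have

$$\mathbb E\big[\,|R-V|\mid\mathcal F\big]\le m:=\mathbb E[\kappa_t\mid\mathcal F]+\frac1{2\sqrt B}.\qquad\blacksquare$$

**Step II:** Show that (7) holds.

*Proof.* We have $\widehat q(v)\le\hat u_o$ if and only if $v\le R$, and almost surely $\hat u_o$ equals none of the draws. So, almost surely, $Y_o\in\widehat C(t)$ if and only if $R\in I:=[p,\,p+1-\alpha)$.

Let $\eta>0$. By Markov's inequality, $|R-V|>\eta$ has conditional probability at most $m/\eta$. Widening or narrowing $I$ by $\eta$ at each end changes its probability under the uniform variable $V$ by at most $2\eta$. Therefore $|\gamma(t)|\le2\eta+m/\eta$. The choice $\eta=\sqrt{m/2}$ gives $\gamma(t)^2\le8m$, which is (7). $\blacksquare$

### A.3 Proof of Theorem 1

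**Step I:** Show the coverage statements.

*Proof.* Let $T\sim\mu$ be independent of the data and the bootstrap. By Lemma 1, the bound $\kappa_t\le1$ and Markov's inequality,

$$\mathbb E\kappa_T\le\mathbb E\,\omega_T(2r)+\mathbb E\min\Big\{1,\frac{e_T}{\sqrt r}\Big\}+\mathbb E\min\Big\{1,\frac1{r^2}\int(\delta^*)^2\,d\mu\Big\}.$$

By bounded convergence, the last two terms vanish as $n\to\infty$ under (A1) and (A2), and the first vanishes as $r\downarrow0$. So $\mathbb E\kappa_T\to0$, and Lemma 2 gives

$$\mathbb E\gamma(T)^2\le\varepsilon_n^3:=8\,\mathbb E\kappa_T+4/\sqrt B\longrightarrow0.$$

Take $S_n=\{t:|\gamma(t)|\le\varepsilon_n\}$. Markov's inequality gives $\mathbb E[1-\mu(S_n)]\le\varepsilon_n$, which proves (8). $\blacksquare$

**Step II:** Show bootstrap consistency.

*Proof.* By (2),

$$\mathbb E\|H_t-F_t\|_\infty\le\mathbb E\kappa_t+\mathbb E\,\omega_t(|\delta(t)|).\tag{10}$$

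Condition (C1) and Chebyshev's inequality give $\delta(t)=o_{\mathbf{Pr}}(1)$, so the last term vanishes for each $t$. Now integrate (10) over $\mu$, and use Step I and bounded convergence. $\blacksquare$

### A.4 Proof of Theorem 2

**Step I:** Show part (a).

*Proof.* Take the supremum over $S$ in (6), let $n\to\infty$, and then let $r\downarrow0$. By (U), $\sup_S\kappa_t=o_{\mathbf{Pr}}(1)$. This variable is bounded by one, so its mean vanishes too. By (7),

$$\mathbb E\sup_S\gamma(t)^2\le8\,\mathbb E\sup_S\kappa_t+4/\sqrt B\longrightarrow0.$$

The last assertion of (a) follows from (10). $\blacksquare$

**Step II:** Show parts (b) and (c).

*Proof.* Given the data, draw $\delta'$ from the conditional law of $\delta(t)$ given $\mathcal F$, independently of the bootstrap. Set $W=\delta'+\delta^*(t)$. Then (C2) gives $\mathbb E^*W^2=O_{\mathbf{Pr}}(\rho_n^2)$, and (C3) says that $\mathbb E^*W=o_{\mathbf{Pr}}(\rho_n)$.

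Since $U^*$ and $\delta^*$ are independent given the data, $H_t(s)=\mathbb E^*\widehat G_t(s+\delta^*(t))$. By (2), $\mathbb E^*G_t(s+\delta^*(t))=\mathbb E^*F_t(s+W)$. Hence

$$\|H_t-F_t\|_\infty\le\|\widehat G_t-G_t\|_\infty+\sup_s\big|\mathbb E^*F_t(s+W)-F_t(s)\big|.\tag{11}$$

Let $K$ bound the density $g$ of $F_t$; a uniformly continuous density is bounded.

For (b), the chain in Appendix A.1, with $\delta^*$ replaced by zero, bounds the first term of (11) by $2Kr+e_t/\sqrt r$. This is $O_{\mathbf{Pr}}(b_n^{2/3})$ for $r=b_n^{2/3}$. The second term is at most $K\,\mathbb E^*|W|=O_{\mathbf{Pr}}(\rho_n)$. This proves (9).

For (c), the first term of (11) is $o_{\mathbf{Pr}}(b_n)$ by hypothesis. Let $\nu$ be the modulus of continuity of $g$. Apply the mean value theorem in each of the cases $|W|\le r$ and $|W|>r$ to get

$$|F_t(s+W)-F_t(s)-g(s)W|\le\nu(r)|W|+KW^2/r .$$

So the second term of (11) is at most $K|\mathbb E^*W|+\nu(r)\,\mathbb E^*|W|+K\,\mathbb E^*W^2/r$. For $r=\sqrt{\rho_n}$, each summand is $o_{\mathbf{Pr}}(\rho_n)$. This proves (5). $\blacksquare$

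## Appendix B Proof of Proposition 1

In Examples 1–3 we have $\delta\equiv\overline Y$ almost surely and $\mathbb EY^2\le2$. In Example 4 we have $\delta\equiv0$. So (C1) holds throughout with $a_n=n$.

We will use the following bound. If $A$ and $A'$ are jointly defined, with distribution functions $P$ and $P'$, then

$$\|P-P'\|_2^2\le\int\mathbb E\,|\mathbb I(A\le s)-\mathbb I(A'\le s)|\,ds=\mathbb E|A-A'|.\tag{12}$$

**Step I:** Show that Example 1 satisfies (A1) and (A2), but not (4).

*Proof.* Fix $t\in(0,1)$. Then $N(t)\to\infty$ in probability. Let $E_t$ be the empirical distribution function of the values $t^{-1/4}Z_j$ with $|X_j-t|\le h$. When $N(t)\ge1$, (12) and a variance computation give

$$\|\widehat G_t-E_t\|_2^2\le h+|\overline Y|+\sum_jw_j(t)\,|X_j^{-1/4}-t^{-1/4}|\,|Z_j|,$$

$$\mathbb E\big[\|E_t-F_t\|_2^2\mid X_1,\dots,X_n\big]=\frac1{N(t)}\int F_t(1-F_t)\,ds,\qquad\|F_t-G_t\|_2^2\le\mathbb E\big[|\overline Y|\mid\mathcal F\big].$$

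All three right-hand sides vanish in probability, the first by continuity of $x^{-1/4}$ at $t$. This proves (A1).

For (A2), note that $\delta^*\equiv n^{-1}\sum_iu_i^*$. Put $c_j=\sum_iw_j(X_i)$, so that $\sum_jc_j=n$. A counting argument in the style of Stone (1977) gives $0\le c_j\le2$. Indeed, the design points in $[X_j,\,X_j+h]$ lie within $h$ of one another, so together they contribute at most one to $c_j$, and the same holds on the left of $X_j$. Now

$$\mathbb E^*\delta^*=\frac1n\sum_j(c_j-1)Y_j,\qquad\mathrm{var}^*(\delta^*)\le\frac1{n^2}\sum_jc_j\{(Y_j-\overline Y)^2+h^2\}.$$

Given the design, the $Y_j$ are independent and centred and the $c_j$ are fixed. As $\mathbb EY^2=2$, we obtain $\mathbb E(\delta^*)^2\le2/n+5/n$. This proves (A2) and the second condition in (U). The third holds because $\omega_t(r)\le r$.

Finally, $\mathbb E^*|\hat u_o^*|\le M:=\max_j|Y_j-\overline Y|+h+\mathbb E^*|\delta^*|$, where $M$ is integrable and does not depend on $t$. So the mean length of $\widehat C(t)$ given the data is at most $2BM$. The density of $Y_o$ is at most $t^{1/4}$, whence

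$$\mathbf{Pr}_t\big(Y_o\in\widehat C(t)\mid\mathcal F\big)\le2B\,t^{1/4}\,\mathbb E[M\mid\mathcal F]\longrightarrow0\quad\text{as }t\downarrow0 .$$

Thus $\sup_t\gamma(t)=1-\alpha$ almost surely, for every $n$ and $B$. The same holds for the essential supremum. $\blacksquare$

**Step II:** Show that Example 2 satisfies (A1) and (A2), but not (5).

*Proof.* The $u_i^*$ are centred with variance at most one, so $\mathbb E^*(\delta^*)^2\le1/n$. This gives (A2) and, with $\mathbb E\overline Y^2=1/n$, also (C2).

The function $\widehat G_t$ equals $\Phi(-h)$ on $[-h,0)$, equals $\Phi(h)$ on $[0,h]$, and equals $\Phi$ elsewhere. Hence

$$\|\widehat G_t-\Phi\|_2^2\sim\tfrac23\phi(0)^2h^3,\qquad\|\widehat G_t-\Phi\|_\infty\sim\phi(0)\,h .$$

In either norm, $\|G_t-\Phi\|\le\|\phi\|\,\mathbb E[|\overline Y|\mid\mathcal F]=O_{\mathbf{Pr}}(n^{-1/2})$. So $e_t$ has exact order $n^{-3/8}$, and $\|\widehat G_t-G_t\|_\infty$ has exact order $n^{-1/4}$.

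By Chebyshev's inequality, $H_t(h/2)\ge\widehat G_t(0)-4/(nh^2)$. Therefore

$$\|H_t-F_t\|_\infty\ge\Phi(h)-\Phi(h/2)-4n^{-1/2}\sim\tfrac12\phi(0)\,n^{-1/4},$$

and (9) gives the matching upper bound. Thus (5) fails for every $b_n=O(n^{-1/4})$, which includes the exact rate in either norm. $\blacksquare$

**Step III:** Show the claims for Examples 3 and 4.

*Proof.* In Example 3, the observed responses are almost surely distinct. So $F_t$, $G_t$ and $e_t$ are as in Example 2 and do not depend on $t$. This gives (A1) and the first and third conditions in (U). The added tent function has squared $L_2(\mu)$ norm at most $1/n$, so (A2) still holds.

However, each $u_i^*$ equals zero with probability of order $n^{-1/4}$. The bootstrap responses therefore contain a tie with probability tending to one, and $\delta^*(1/2)\to1$ in probability. Hence $H_{1/2}(s)\to\Phi(s+1)$ for every $s$. The endpoints of $\widehat C(1/2)$ tend to $-1\pm\Phi^{-1}(1-\alpha/2)$, and this off-centre interval has standard normal probability strictly below $1-\alpha$. This proves (iii).

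In Example 4, $\delta^*\equiv0$, and (12) gives $e_t^2\le1/n$ for all $t$. So (A1), (A2) and the first two conditions in (U) hold. Fix $n$ and $B$, and let $t\downarrow0$. Both endpoints of $\widehat C(t)$ tend to $1/n$ in probability, while $Y_o$ tends to $0$. Hence $\sup_t\gamma(t)=1-\alpha$.

In each of Examples 1, 3 and 4, we have verified two conditions in (U) and shown that (4) fails. By Theorem 2(a), the remaining condition must fail, which completes the proof of (i). $\blacksquare$
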